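\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\lp}{\mbox{\sc LPTime}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Approximation Algorithms for Bayesian Bandits\\ with Arbitrary Random Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Bayesian multi-armed bandit problem with horizon $T$, independent arms, budgets, and delayed feedback. The published approximation guarantees for this problem need the delays to be deterministic and of size $O(T/\log T)$. We remove both restrictions.

Suppose that a play has a constant number of possible outcomes, and that its delay is independent of the outcome and of the unknown parameter of the arm. We give a polynomial time constant factor approximation for every collection of known, arm-dependent delay distributions. The delays may be heavy tailed, comparable to $T$, or infinite, and the horizon is never exceeded. If the known delay distribution depends on the outcome, as when only conversions are reported, we obtain a constant factor in quasi-polynomial time. The constants are absolute but very large.

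Both algorithms rest on a structural theorem: the time-indexed weakly coupled relaxation has a constant gap whenever the plays of an arm produce conditionally i.i.d.\ streams of signals whose law does not depend on the time of play. The last condition cannot be dropped. If delays may depend on the arm and the time of play, then even Bernoulli bandits have no constant factor approximation in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction.}
\label{sec:intro}

In the finite horizon Bayesian multi-armed bandit problem, an agent has $T$ steps in which to play $n$ independent arms. Each arm has an unknown reward distribution drawn from a known prior. A play earns a reward and also teaches the agent something about the arm. The optimal policy depends on the joint state of all the arms, so one looks for efficiently computable policies whose expected reward is within a constant factor of the optimum, for all priors and all $n$ and $T$.

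In the main applications the result of a play is not known at once. A patient responds months after treatment, and a purchase follows an advertisement by days or weeks. The question of how to decide under delayed observations goes back to Anderson~\cite{Anderson}. Guha, Munagala and P\'al~\cite{GMP} and Guha and Munagala~\cite{GM} gave the first approximation algorithms. In~\cite{GM}, arm $i$ has a fixed delay $\delta_i$, and the ratio is a constant provided $\max_i\delta_i\le T/(48\log T)$. That paper closes by asking for better bounds for large delays, and for a description of the bandit problems on which weakly coupled relaxations lose only a constant.

Real delays are rarely fixed. Reports arrive out of order, some never arrive, and silence can itself be informative~\cite{Eick,Chapelle}. This paper gives constant factor approximations in such settings, with no bound on the delays. Two difficulties have to be overcome.

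\paragraph{The horizon is rigid.} An arm may need many rounds of feedback before it is worth exploiting, and these rounds may take up almost the whole horizon. The reward then comes from a short final window. Each round competes with the other arms for plays, and a wait in any round postpones all the later ones. Nor can we stretch the horizon: an extra $\epsilon T$ steps can raise the optimum by a factor $\Omega(\epsilon^2T)$, as we show in Section~\ref{sec:lp}.

\paragraph{A single arm has too many states.} The future feedback of an arm depends on the ages of all its outstanding plays. Even if the plays are grouped into $\log T$ batches, there are $T^{\Theta(\log T)}$ choices for the times of the batches. Since the horizon is rigid, these times cannot be rounded up to a coarse grid.

\subsection{Outline of the Solution}
We keep the three-part plan of~\cite{GM}, namely single-arm policies, a linear program and a scheduling rule, but each part is different.

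\begin{description}
\item[Single-arm Policies:] Plays are made early, in \emph{bursts} of doubling size. Each burst is triggered at a random point of the preceding one. This keeps the expected number of plays at every individual step within a factor $2$.

\item[Linear Program:] We use one coupling constraint per time step, so an arm faces a price for each step. Instead of choosing the time of a burst, a policy can choose the price it will pay and take the first step that is cheap enough. A martingale argument shows that the logarithms of these prices need only have total variation $O(\log T)$. The whole schedule of an arm then has a description of logarithmic length, and dynamic programming takes polynomial time.

\item[Scheduling:] The smallest pending burst is served first. Waits in one round shift the requests of later rounds, so the arms do not remain independent. We show that nevertheless, with constant probability, the total time an arm loses is at most proportional to its own number of plays. Such a loss costs only a constant fraction of its reward.
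\end{description}

\subsection{Models, Results, and Roadmap}
Throughout, at most $K$ distinct arms are played per step, and each arm may have a budget on its total reward. We write $OPT$ for the value of the optimal policy and $\lp\ge OPT$ for the value of the time-indexed relaxation. Section~\ref{sec:prelim} gives the formal definitions.

\paragraph{Independent Delays.} A play has one of $r$ outcomes, which is reported after a random delay in $\{1,2,\ldots\}\cup\{\infty\}$. The delay is independent of the outcome and of the unknown parameter, and each arm has its own known delay distribution. Our main result is proved in Section~\ref{sec:poly}.

\begin{theorem}
\label{thm:poly}
For independent delays and any constant $r$, we can compute in polynomial time a randomized policy whose expected reward is $\Omega(\lp)$. The hidden constant is absolute.
\end{theorem}

\paragraph{Outcome-dependent Delays.} Here the delay has a known distribution for each arm and each outcome. In the conversion model, for example, a success is reported after a random time and a failure is never reported.

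\begin{theorem}
\label{thm:quasi}
For outcome-dependent delays, we can compute a randomized policy whose expected reward is $\Omega(\lp)$ in time polynomial in the input size and $T^{r\log T}$.
\end{theorem}

\paragraph{Stationary Feedback.} In the most general model, each play emits an arbitrary stream of signals as it ages. Given the parameter of the arm, these streams are i.i.d., and their law does not depend on when the play is made. This includes survival data, noisy intermediate signals, and delay distributions that must themselves be learned. The next theorem makes no claim about running time. We prove it, along with Theorem~\ref{thm:quasi}, in Section~\ref{sec:gap}.

\begin{theorem}
\label{thm:gap}
For every instance with stationary feedback, $\lp=O(OPT)$, with an absolute constant.
\end{theorem}

\paragraph{Time-dependent Delays.} In Section~\ref{sec:hard} we show that stationarity matters for all algorithms, and not only for this relaxation.

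\begin{theorem}
\label{thm:hard}
Suppose the delay is a known function of the arm and the step of play, with $\infty$ allowed. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time policy achieves a constant approximation, even for $K=1$ and Bernoulli arms with identical two-point priors.
\end{theorem}

Our proofs give the ratio $2^{39}$ in Theorem~\ref{thm:poly} and $2^{24}$ in Theorems~\ref{thm:quasi} and~\ref{thm:gap}. We have not optimized these numbers or the degree of the running time. For short fixed delays the earlier bounds are far better.

\subsection{Related Work}
For fixed delays, the ratio in~\cite{GM} is $2+o(1)$ when the delays are $o(\sqrt T)$, and about $119$ up to $T/(48\log T)$. Guha~\cite{Guha26} recently showed that the ratio tends to $2$ whenever $\delta\log\delta=o(T)$, where $\delta$ is the largest delay. In that work too, reports arrive on a calendar that is known in advance. For random delays, Eick~\cite{Eick} studies the structure of optimal policies for two arms, and Caro and Yoo~\cite{CY} prove indexability when reports do not overtake each other. We know of no earlier approximation guarantee against the Bayes optimal policy for random delays. Additive regret bounds are known for random, censored and reward-dependent delays~\cite{JGS,VCP,LSKM,WW}. They do not imply a multiplicative guarantee when arms are numerous or rewards are rare.

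Weakly coupled relaxations go back to Whittle~\cite{Whittle}. Time-indexed versions were used for bandits without delays by Gupta et al.~\cite{GKMR} and Ma~\cite{Ma}, and the conclusion of~\cite{GM} suggests trying them for large delays.

Several of our ingredients are borrowed. Making plays early and withholding their outcomes, grouping plays by powers of two, and accounting for reward conditionally on the unknown parameter all come from~\cite{GMP,GM}. Our priority rule resembles least-attained-service and the first-buffer-first-served rule for re-entrant lines~\cite{LK}. Poissonization and multiplicative weights~\cite{PST} are standard. The main new steps are Lemma~\ref{lem:queue} and Lemma~\ref{lem:compress}.

\section{Preliminaries: Feedback, Budgets and Single-Arm Policies}
\label{sec:prelim}

The steps are $t=0,\ldots,T-1$. Arm $i$ has a parameter $\theta_i$ drawn from a known prior, and different arms are independent. The $k$-th play of arm $i$ has a reward $X_{ik}\ge0$ with finite mean and a stream of signals $Z_{ik}(1),Z_{ik}(2),\ldots$. Given $\theta_i$, the pairs $(X_{ik},Z_{ik})$ are i.i.d.\ over $k$. If the play is made at step $t$, then $Z_{ik}(d)$ is seen at the start of step $t+d$. A policy sees only these signals and its own coins. This is the \emph{stationary feedback} model.

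If arm $i$ is played $N_i$ times, it earns $\min\{B_i,\sum_{k\le N_i}X_{ik}\}$, where $B_i\in(0,\infty]$ is its budget. Rewards count whether or not they have been reported. We drop the index $i$ when discussing a single arm.

In the two delay models, a play has one of $r$ outcomes, the outcome determines the reward, and $\theta$ is the distribution of the outcome. The signal $Z_k(d)$ is blank unless $d$ equals the delay, in which case it is the outcome. We assume that the prior probability of any sequence of at most $2T$ outcomes can be computed in polynomial time. This holds for finitely supported priors and for Beta and Dirichlet priors.

\subsection{Accounting for Budgets}
Let $S_k=X_1+\cdots+X_k$ and $g(\theta,k)=\E[\min\{B,S_k\}\mid\theta]$. The function $g(\theta,\cdot)$ is nondecreasing and concave, and it vanishes at $0$. Hence for $0<\beta\le1$,
\begin{equation}
\label{eq:concave}
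k'\ge\beta k\quad\Longrightarrow\quad g(\theta,k')\ge\beta\, g(\theta,k).
\end{equation}
The next lemma lets us count plays instead of rewards. It takes the place of the Truncation Theorem of~\cite{GM}.

\begin{lemma}
\label{lem:value}
If a policy plays an arm $N$ times, then $\frac16\E[g(\theta,N)]\le\E[\min\{B,S_N\}]\le6\,\E[g(\theta,N)]$.
\end{lemma}
\begin{proof}
Condition on $\theta$. We may replace each $X_k$ by $\min\{X_k,B\}$. Let $\mu$ be its mean, and assume $\mu>0$. The event $N\ge k$ is decided before the $k$-th play, so Wald's identity applies. This settles the case $B=\infty$. For $B<\infty$ we claim that
\[
\tfrac13\,\E[\min\{B,\mu N\}]\le\E[\min\{B,S_N\}]\le2\,\E[\min\{B,\mu N\}].
\]
For the upper bound, let $m=\lfloor B/\mu\rfloor$. Then $\min\{B,S_N\}\le S_{N\wedge m}+B\,\one[N>m]$, and each term has expectation at most $\E[\min\{B,\mu N\}]$.

For the lower bound, let $\kappa$ be the first $k$ with $S_k\ge B$. Then $\min\{B,\mu N\}\le\mu(N\wedge\kappa)+B\,\one[\kappa<N]$. The first term has the same expectation as $S_{N\wedge\kappa}\le2\min\{B,S_N\}$. The second term is at most $\min\{B,S_N\}$.

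The claim also applies to a constant number of plays, so $\frac13\min\{B,\mu k\}\le g(\theta,k)\le2\min\{B,\mu k\}$. The lemma follows.
\end{proof}

\subsection{The Time-Indexed Relaxation}
\label{sec:lp}
A \emph{single-arm policy} $P$ plays one arm at most once per step, using that arm's signals and private coins. Let $R(P)$ be its expected reward. Its \emph{load} $x_t(P)$ is the expected number of plays it makes at step $t$. Define
\[
\lp=\sup_{\{P_i\}}\Big\{\sum_iR(P_i)\ \Big|\ \sum_ix_t(P_i)\le K\ \mbox{ for all }t\Big\}.
\]
A global policy restricted to arm $i$ is a single-arm policy, because the other arms can be simulated with private coins. Therefore $OPT\le\lp$.

\paragraph{Why a single constraint is not enough.} The relaxation of~\cite{GM} bounds only the total $\sum_{i,t}x_t(P_i)$. Let $K=1$ and $n=T=s^2$, and give all arms the fixed delay $T-s$. With probability $1/T$ an arm is good and always pays $1$. Otherwise it always pays $0$. Only the first $s$ plays are ever reported, and their reports affect only the last $s$ steps. Hence $OPT\le T\cdot\frac1T+\frac sT\cdot s=2$.

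The single constraint allows us to play each arm at step $0$ with probability $\frac12$ and, if it is good, again in the last $s$ steps. This solution has value at least $s/2$, so the gap is $\Omega(\sqrt T)$. In the same instance, $\epsilon T$ extra steps would let a policy test $\epsilon T/2$ arms and still exploit for $\epsilon T/2$ steps, earning $\Omega(\epsilon^2T)$.

\section{Weak Coupling under Stationary Feedback}
\label{sec:gap}

In this section we convert single-arm policies with small total load into a feasible policy. We use only one property of stationary feedback: the signals of a play depend on its age alone, so an older play has revealed everything that it would have revealed when younger.

\paragraph{Roadmap:} Section~\ref{sec:bursts} introduces burst policies, and Section~\ref{sec:sched} schedules them. Section~\ref{sec:conseq} proves Theorems~\ref{thm:quasi} and~\ref{thm:gap}.

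\subsection{Bulk Policies and Burst Policies}
\label{sec:bursts}

\begin{definition}
A \emph{bulk policy} is like a single-arm policy, except that it may make any number of plays in one step, and its $k$-th play must be made at a step $t\le T-k$. If it makes $N$ plays, its \emph{value} is $V=\E[g(\theta,N)]$. Its load is defined as before.
\end{definition}

\begin{definition}
A \emph{burst policy} is a bulk policy that, for each $\ell\ge0$, makes either none of the plays $2^\ell,\ldots,2^{\ell+1}-1$ or all of them at a single step $a_\ell$. These $2^\ell$ plays form the burst of \emph{level} $\ell$.
\end{definition}

Thus $a_\ell\le T-(2^{\ell+1}-1)$, and there are at most $L=\lfloor\log_2(T+1)\rfloor$ bursts.

\begin{lemma}
\label{lem:burst}
For every bulk policy $P$ there is a burst policy $Q$ with $V(Q)\ge V(P)/2$ and $x_t(Q)\le2x_t(P)$ for all $t$.
\end{lemma}
\begin{proof}
Let $U_0=1$. For $\ell\ge1$, let $U_\ell$ be an independent uniform integer in $(2^{\ell-1},2^\ell]$. The policy $Q$ simulates $P$, and issues burst $\ell$ when $P$ makes play number $U_\ell$. If it is too late for that burst, $Q$ stops. Since $U_\ell\le2^\ell$, the policy $Q$ makes each play no later than $P$ does. It therefore has every signal that the simulation needs.

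A play of $P$ with index in $(2^{\ell-1},2^\ell]$ triggers $2^\ell$ plays with probability $2^{1-\ell}$, independently of the run of $P$. The first play triggers one play. This gives the bound on the load.

Suppose $P$ makes $N\ge1$ plays, and choose $\ell$ with $2^{\ell+1}-1\le N\le2^{\ell+2}-2$. Play $2^{\ell+1}-1$ of $P$ is made by step $T-(2^{\ell+1}-1)$, so bursts $0,\ldots,\ell$ are all triggered in time. Hence $Q$ makes at least $N/2$ plays, and (\ref{eq:concave}) gives the bound on the value.
\end{proof}

\begin{corollary}
\label{cor:burst}
For every feasible solution $\{P_i\}$ of the relaxation, there are burst policies $\{Q_i\}$ with $V(Q_i)\ge R(P_i)/24$ and $\sum_ix_t(Q_i)\le2K$ for all $t$.
\end{corollary}
\begin{proof}
If $P_i$ makes $N$ plays, then its $k$-th play is made by step $T-1-(N-k)$. This is at most $T-k$ when $k\le\lceil N/2\rceil$. Stop $P_i$ just before the first play that a bulk policy may not make. By (\ref{eq:concave}) and Lemma~\ref{lem:value}, the resulting bulk policy has value at least $R(P_i)/12$. Now apply Lemma~\ref{lem:burst}.
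\end{proof}

\subsection{Scheduling the Bursts}
\label{sec:sched}
Let $\{Q_i\}$ be burst policies with $\sum_ix_t(Q_i)\le cK$ for all $t$, where $c\ge1$. Set $\rho=2^{-9}$. We regard the $K$ plays of a step as $K$ machines and use the policy in Figure~\ref{fig:sched}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{6.0in}\small
{\bf The Policy {\sc SmallestFirst}}
\begin{enumerate}
\item Keep each arm independently with probability $\rho/c$, and assign each kept arm to a uniformly random machine.
\item Give each kept arm a private clock, initially $0$.
\item At each step, on each machine:
\begin{enumerate}
\item For every arm $i$ with no pending burst, run $Q_i$ at the time shown by its clock. If $Q_i$ issues its next burst at that time, the burst becomes \emph{pending}.
\item Make one play of a pending burst of smallest level, breaking ties by the index of the arm. A burst ceases to be pending after the step of its last play.
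\item Advance by one the clock of every arm that had no pending burst in this step.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\caption{Scheduling a collection of burst policies.\label{fig:sched}}
\end{figure}

For the analysis we let the machines run past the horizon until all bursts are finished. Call the clock time $a_{i\ell}$ at which $Q_i$ issues burst $\ell$ its \emph{nominal time}. Let $D_{i\ell}$ be the number of steps in which one of the bursts $0,\ldots,\ell$ of arm $i$ is pending, and put $D_{i,-1}=0$. Then burst $\ell$ is pending exactly in the steps
\begin{equation}
\label{eq:pending}
a_{i\ell}+D_{i,\ell-1},\ \ldots,\ a_{i\ell}+D_{i\ell}-1 .
\end{equation}

The clock of an arm stands still while its plays are being made. So whenever $Q_i$ is consulted, each of its plays is at least as old in real time as on the clock, and we can show $Q_i$ exactly the signals that it would see when run alone.

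Let $\omega_i$ consist of the parameter, rewards, signals, coins and machine assignment of arm $i$. The $\omega_i$ are independent, and the nominal times of arm $i$ are functions of $\omega_i$. Fix a machine. For every $t$,
\begin{equation}
\label{eq:load}
\sum_i\sum_\ell2^\ell\Pr[\mbox{$i$ is on this machine and }a_{i\ell}=t]\le\rho .
\end{equation}
We use the Chernoff bound in the following form. If $Y$ is a sum of independent $[0,1]$ variables and $\E[Y]\le\mu$, then $\Pr[Y\ge y]\le(e\mu/y)^y$ for all $y>0$.

An arm can be held up by a second arm that was itself held up, possibly by the first. We handle this dependence by proving a tail bound that survives conditioning on any small set of arms. The further out in the tail we go, the larger this set may be.

\begin{lemma}[The Waiting Lemma]
\label{lem:queue}
Let $z\ge1$ be real, and let $A$ be a set of at most $z$ arms. Fix any values $\omega_A$ for these arms. If $i\in A$ is on the machine and issues burst $\ell$, then
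\[
\Pr\big[D_{i\ell}>16z\,2^\ell\ \big|\ \omega_A\big]\le2\cdot4^{-z}.
\]
\end{lemma}
\begin{proof}
The machine is busy whenever a burst is pending, so $D_{i\ell}\le nT$. The lemma therefore holds for $z\ge nT$. It suffices to prove it for $z$, assuming that it holds for all $z'\ge3z/2$ and all sets, arms and levels.

Write $a=a_{i\ell}$ and $b=2^\ell$. Call a burst \emph{foreign} if it is on this machine, has level at most $\ell$, and belongs to an arm outside $A$. We claim that $D_{i\ell}>16zb$ implies one of the following events.
\begin{enumerate}[(i)]
\item $D_{i,\ell-1}>12zb$.
\item The foreign bursts with nominal times in $[a-32zb,\,a+16zb]$ have total size more than $2zb$.
\item Some foreign burst $(i',\ell')$ has nominal time $a-d$, where $d>32zb$ and $D_{i'\ell'}>d$.
\end{enumerate}
Suppose that (i) fails. By (\ref{eq:pending}), burst $(i,\ell)$ is pending in all steps from $a+\lfloor12zb\rfloor$ to $a+\lfloor16zb\rfloor$. There are more than $4zb$ such steps, and each of them serves a burst of level at most $\ell$. An arm has fewer than $2b$ plays at these levels, so more than $2zb$ of the steps serve foreign bursts. These bursts have nominal times at most $a+16zb$. If (ii) also fails, then one of them has nominal time less than $a-32zb$ and is pending at or after step $a$. By (\ref{eq:pending}), this gives (iii).

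We now bound the three probabilities, conditioned on $\omega_A$. Event (i) is impossible for $\ell=0$. For $\ell\ge1$, the hypothesis with $z'=3z/2$ bounds its probability by $2\cdot4^{-3z/2}\le4^{-z}$.

In (ii), the arms outside $A$ contribute independently, and each contributes less than $2b$. By (\ref{eq:load}), the expected total is at most $\rho(48zb+1)\le49\rho zb$. Dividing by $2b$ and applying the Chernoff bound, we see that (ii) has probability at most $(49e\rho/2)^z\le0.6\cdot4^{-z}$.

For (iii), fix $i'$, $\ell'$ and $d$, and condition also on $\omega_{i'}$. The number $z'=d/(16\cdot2^{\ell'})$ exceeds $2z\ge|A|+1$, so the hypothesis applies to the set $A\cup\{i'\}$. By (\ref{eq:load}), the expected number of foreign bursts of level $\ell'$ with nominal time $a-d$ is at most $\rho2^{-\ell'}$. Hence (iii) has probability at most
\[
\sum_{\ell'\le\ell}\ \sum_{d>32zb}\rho\,2^{-\ell'}\cdot2\cdot4^{-d/(16\cdot2^{\ell'})}
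\ \le\ 26\rho\sum_{\ell'\le\ell}4^{-2z2^{\ell-\ell'}}
\ \le\ 13\rho\cdot4^{-z}.
\]
Here we used $\sum_{d>d_0}e^{-\lambda d}\le(1+1/\lambda)e^{-\lambda d_0}$ and $1+16\cdot2^{\ell'}/\ln4\le13\cdot2^{\ell'}$. The three bounds add up to less than $2\cdot4^{-z}$.
\end{proof}

Arms that make very few plays need a separate estimate.

\begin{lemma}
\label{lem:first}
Fix $\omega_i$ so that arm $i$ is on the machine and issues burst $0$. With probability at least $\frac12$, this burst is served at step $a_{i0}$.
\end{lemma}
\begin{proof}
Bursts of level $0$ have size one and top priority, and they become pending at their nominal times. Suppose that arm $i$ is not served at step $a=a_{i0}$. Let $k\ge1$ be maximal such that all of the steps $a-k+1,\ldots,a$ serve bursts of level $0$. These bursts belong to other arms, and none of them was pending at step $a-k$. So at least $k$ other arms on the machine have their first nominal time in $(a-k,a]$. By (\ref{eq:load}) and the Chernoff bound, this happens for some $k$ with probability at most $\sum_{k\ge1}(e\rho)^k<\frac12$.
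\end{proof}

\begin{theorem}
\label{thm:sched}
The policy {\sc SmallestFirst} has expected reward at least $\sum_iV(Q_i)/(2^{18}c)$.
\end{theorem}
\begin{proof}
Fix $\omega_i$ so that arm $i$ is kept and the last burst of $Q_i$ has level $\ell$. Then $Q_i$ makes $N=2^{\ell+1}-1$ plays, and all its nominal times are at most $T-N$. Let $N'$ be the number of plays that the arm really receives within the horizon. We claim that $N'\ge N/32$ with probability at least $\frac12$.

For $\ell\le3$ this follows from Lemma~\ref{lem:first}. For $\ell\ge4$, apply Lemma~\ref{lem:queue} to burst $\ell-4$, with $A=\{i\}$ and $z=1$. With probability at least $\frac12$ we have $D_{i,\ell-4}\le2^\ell\le N$. By (\ref{eq:pending}), that burst is then finished by step $T-1$, so $N'\ge2^{\ell-4}\ge N/32$.

By (\ref{eq:concave}) and Lemma~\ref{lem:value}, arm $i$ earns at least $\frac\rho c\cdot\frac12\cdot\frac1{32}\cdot\frac16\,V(Q_i)$ in expectation.
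\end{proof}

\subsection{The Gap of the Relaxation and a Quasi-Polynomial Algorithm}
\label{sec:conseq}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Combine Corollary~\ref{cor:burst} with Theorem~\ref{thm:sched} for $c=2$. This gives $OPT\ge\lp/(48\cdot2^{18})\ge\lp/2^{24}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
Let the state of a burst policy consist of the current step, the times of its bursts, and the number of reports of each outcome from each burst. All plays of a burst have the same age. So the state determines the likelihood of $\theta$ up to a constant factor, and together with $\theta$ it determines the law of the future reports. Optimizing over burst policies is therefore a Markov decision problem with $(T+1)^{O(rL)}$ states. Its transition probabilities and terminal values $\E[g(\theta,N)\mid\mbox{state}]$ are computed from prior moments of degree at most $2T$.

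Value and load are linear in the state-action probabilities. One linear program thus finds burst policies of maximum total value subject to $\sum_ix_t(Q_i)\le2K$. By Corollary~\ref{cor:burst} this value is at least $\lp/24$, and we apply Theorem~\ref{thm:sched}.
\end{proof}

\section{A Polynomial Time Algorithm for Independent Delays}
\label{sec:poly}

The state used above spends up to $\Theta(\log T)$ bits on each burst, both for its time and for its number of reports. We now reduce the whole state to $O(\log(nT))$ bits. Fix an arm, and let $F(d)$ be the probability that its delay is at most $d$. In particular $F(d)=0$ for $d\le0$.

\paragraph{Roadmap:} In Section~\ref{sec:game} we replace the arm by a game in which information arrives at only logarithmically many checkpoints. In Section~\ref{sec:compress} we show that good strategies for this game have short descriptions. Section~\ref{sec:final} assembles the algorithm.

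\subsection{The Checkpoint Game}
\label{sec:game}
Let $G(d)=\min\{1,2F(d)\}$. Given the times $a_\ell$ of the bursts issued so far, define the \emph{exposure} at step $t$ as
\[
H(t)=\sum_\ell2^\ell\,G(t-a_\ell).
\]
This is within a factor $2$ of the expected number of reports by step $t$. The \emph{checkpoints} are $h_m=2^m/(48n)$ for $m\ge0$.

\begin{definition}
In the \emph{checkpoint game}, nature draws $\theta$, outcomes $Y_1,Y_2,\ldots$ that are i.i.d.\ given $\theta$, and an independent unit rate Poisson process $\Pi$. The player has a clock $\tau$ and an index $m$, both initially $0$. At index $m$ the player sees $\Pi$ on $(h_0,h_m]$ and the first
\[
J_m=\min\big\{T,\ \Pi(h_0,h_m]+\lfloor h_m\rfloor\big\}
\]
outcomes. Here $\Pi(u,v]$ is the number of points in $(u,v]$. There are three moves.
\begin{description}
\item[Issue:] Choose a step $t$ with $\tau\le t\le T-(2^{\ell+1}-1)$, where $\ell$ is the next level. Set $a_\ell=t$ and $\tau=t$.
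\item[Listen:] Advance $\tau$ to the first step $t\ge\tau$ with $H(t)>h_m$, and increase $m$ by one. This is allowed only if there is such a step $t\le T-1$.
\item[Stop:] End the game.
\end{description}
The value $V(\sigma)$ and load $x_t(\sigma)$ of a randomized strategy $\sigma$ are defined from its bursts, as for a burst policy.
\end{definition}

Since $H(t)\le T$, a strategy listens at most $1+\log_2(48nT)$ times. The next two lemmas show that the game and the real arm can simulate each other.

\begin{lemma}
\label{lem:relax}
For every burst policy $Q$ there is a strategy $\sigma$ with $x_t(\sigma)\le x_t(Q)$ for all $t$, and $V(\sigma)\ge V(Q)-h_0\,\E[g(\theta,T)]$.
\end{lemma}
\begin{proof}
We first generate a run of $Q$ from $\Pi$ and the $Y_j$. At the start of step $t$, give each play made at a step $a<t$ the next unused piece of $(0,\infty)$, of length $G(t-a)-G(t-1-a)$. The pieces handed out so far then cover exactly $(0,H(t)]$.

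Concatenate the pieces of a play, and let $\xi$ be the position of the first point of $\Pi$ in the concatenation. If the concatenation reaches length $1$ without a point, let $\xi$ be $1$ plus a fresh exponential variable of mean $1$. Report the play at the first age $d$ with $1-e^{-\xi}\le F(d)$. This rule can be applied on time. Indeed, if $G(d)=1$ then $\xi$ is known. Otherwise $F(d)<\frac12$ and $-\ln(1-F(d))\le G(d)$, so a report requires a point in the pieces already received.

Pieces are assigned before they are inspected, so the delays are i.i.d.\ with distribution $F$. Let the $j$-th report carry the outcome $Y_j$. Since real delays are independent of $\theta$ and of the outcomes, $\theta$ and the run of $Q$ have the correct joint law. Each play reported by step $t$ either owns a point of $\Pi$ or contributes $1$ to $H(t)$. The number of such plays is therefore at most $\Pi(0,H(t)]+\lfloor H(t)\rfloor$. It is also at most $T$.

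The strategy $\sigma$ draws $\Pi$ on $(0,h_0]$ with its own coins, and stops at once if there is a point in this interval. Otherwise it follows the run above and issues the same bursts. Before simulating step $t$, it listens until $h_m\ge H(t)$. These moves are allowed, they keep $\tau\le t$, and they reveal all the points and outcomes that are needed. The initial stop has probability at most $h_0$ and is independent of $\theta$. It thus costs at most $h_0\,\E[g(\theta,T)]$.
\end{proof}

\begin{lemma}
\label{lem:realize}
For every strategy $\sigma$ there is a bulk policy $P$ with $x_t(P)\le21\,x_t(\sigma)$ for all $t$, and $V(P)\ge V(\sigma)/2$.
\end{lemma}
\begin{proof}
For now, ignore the rule that the $k$-th play must be made by step $T-k$. When $\sigma$ issues burst $\ell$, the policy makes three groups of plays at step $a_\ell$: exactly $2^\ell$ \emph{plain} plays, a Poisson number of \emph{red} plays with mean $4\cdot2^\ell$, and a Poisson number of \emph{blue} plays with mean $16\cdot2^\ell$. The two random numbers are hidden from $\sigma$, and plain reports are ignored. Put
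\[
\Lambda(t)=4\sum_\ell2^\ell F(t-a_\ell)\ \ge\ 2H(t).
\]
By Poisson splitting, given all earlier reports, the numbers of red and blue reports at step $t$ are independent Poisson variables. Their means are $\Lambda(t)-\Lambda(t-1)$ and $4\Lambda(t)-4\Lambda(t-1)$.

For each red report at step $t$, place a uniform point in $(\Lambda(t-1),\Lambda(t)]$. For each blue report, place a uniform point in $(4\Lambda(t-1),4\Lambda(t)]$. Call the red points $\Pi$ and the blue points $\Pi'$. List the red and blue outcomes, in order of arrival, as $Y_1,Y_2,\ldots$. At the end, extend $\Pi$, $\Pi'$ and $Y$ with fresh randomness. Then $\Pi$ and $\Pi'$ are independent unit rate Poisson processes, independent of $(\theta,Y)$, and the $Y_j$ are i.i.d.\ given $\theta$.

We run $\sigma$ on $\Pi$ and $Y$, waiting in real time whenever its clock advances. Suppose it reaches index $m$ at step $t$. Then $\Lambda(t)\ge2H(t)>2h_{m-1}=h_m$. So $\Pi$ is known on $(h_0,h_m]$, and at least $\Pi(h_0,h_m]+\Pi'(0,4h_m]$ outcomes have arrived. If fewer than $J_m$ outcomes have arrived, the policy stops. This never happens on the event that $\Pi'(0,4k]\ge k$ for all integers $k\ge1$. That event is independent of $\theta$ and of the run of $\sigma$ on $(\Pi,Y)$. By the Chernoff bound for Poisson variables, it fails with probability at most $\sum_{k\ge1}(4e^{-3})^k<\frac12$.

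Finally, stop the policy just before the first play that breaks the ignored rule. Each burst of $\sigma$ causes at most $21\cdot2^\ell$ plays in expectation, which bounds the load. If the bursts of $\sigma$ have total size $N$, then they are all issued by step $T-N$. On the event above, the policy calls for at least $N$ plays by that step, and the first $N$ of them obey the rule. This bounds the value.
\end{proof}

\subsection{Prices and Short Descriptions}
\label{sec:compress}
Let $p_*>0$, and suppose that each step has a price $p_t\in[p_*,(T+1)p_*]$. The \emph{cost} of a strategy is $C(\sigma)=\sum_tp_t\,x_t(\sigma)$.

\begin{definition}
A strategy is \emph{canonical} if it satisfies the following on every run.
\begin{enumerate}[(a)]
\item To issue burst $\ell$, it names a \emph{label} $j_\ell\in\{0,\ldots,L+1\}$ and takes the first step $t\ge\tau$ with $p_t\le2^{j_\ell}p_*$.
\item The \emph{descent} $\sum_\ell(j_\ell-j_{\ell+1})^+$ of its labels is at most $12L$.
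\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:dp}
For constant $r$, a canonical strategy maximizing $V(\sigma)-C(\sigma)$ can be found in polynomial time, along with its value and load.
\end{lemma}
\begin{proof}
Encode the moves made so far as a word over four letters: listen, issue, raise the label by one, and lower the label by one. The label starts at $0$. It is lowered at most $12L$ times, and hence raised at most $13L+1$ times. So the word has length $O(\log(2nT))$, and there are polynomially many words.

The word determines the clock, the index and the exact times of all the bursts. Let the state consist of the word and the number of times each outcome has been seen. There are at most $(T+1)^r$ states per word. Since $\Pi$ has independent increments, this state is Markov, and we use backward induction.
\end{proof}

The optimal strategy may pay wildly different prices for consecutive bursts. The next lemma smooths them out. We offer to pay for each burst at least a $1/(8L)$ share of the current conditional value. This adds little to the cost. It also prevents large descents on the runs that carry the value, because on those runs the conditional value rarely falls by a large factor.

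\begin{lemma}[The Compression Lemma]
\label{lem:compress}
For every strategy $\sigma$ there is a canonical strategy $\sigma'$ with
\[
V(\sigma')-C(\sigma')\ \ge\ \tfrac12V(\sigma)-4\,C(\sigma).
\]
\end{lemma}
\begin{proof}
Write $V=V(\sigma)$ and $C=C(\sigma)$. Let $\Gamma=g(\theta,N)$ be the final payoff of $\sigma$, so that $\E[\Gamma]=V$. Let $I_\ell$ be the indicator that $\sigma$ issues burst $\ell$. On this event, let $W_\ell$ be the expectation of $\Gamma$ given the history of $\sigma$ up to and including that move. Then $\E[I_\ell W_\ell]\le V$. Define
\[
q_\ell=p_{a_\ell}+\frac{W_\ell}{8L\,2^\ell},
\qquad
j_\ell=\min\Big\{L+1,\ \Big\lceil\log_2\frac{q_\ell}{p_*}\Big\rceil\Big\}.
\]
Since $T+1<2^{L+1}$, we have $p_{a_\ell}\le2^{j_\ell}p_*\le2q_\ell$. There are at most $L$ bursts, so
\begin{equation}
\label{eq:q}
\sum_\ell\E\big[I_\ell\,2^\ell q_\ell\big]\le C+V/8 .
\end{equation}

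The strategy $\sigma'$ simulates $\sigma$ and makes the same sequence of moves, except that it issues burst $\ell$ by naming the label $j_\ell$. The simulation is possible because what a Listen move reveals does not depend on the clock.

We check by induction that every move of $\sigma'$ is allowed, and that its clock and burst times are no later than those of $\sigma$. For an Issue move, the step $a_\ell$ itself is cheap enough, so $\sigma'$ takes that step or an earlier one. For a Listen move, earlier bursts give at least as much exposure at every step, so $\sigma'$ reaches the checkpoint no later than $\sigma$. By (\ref{eq:q}), $C(\sigma')\le2C+V/4$.

It remains to limit the descent, which we denote by $\Delta$. If burst $\ell+1$ is issued, then
\[
(j_\ell-j_{\ell+1})^+\ \le\ 1+\Big(\log_2\frac{q_\ell}{q_{\ell+1}}\Big)^+\ \le\ 1+\frac{q_\ell}{q_{\ell+1}} .
\]
Both $q_\ell$ and $q_{\ell+1}$ are known once burst $\ell+1$ has been issued. Conditioning on the history at that moment, and using $W_{\ell+1}\le8L\,2^{\ell+1}q_{\ell+1}$, we get
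\[
\E\Big[\Gamma\,I_{\ell+1}\frac{q_\ell}{q_{\ell+1}}\Big]
=\E\Big[I_{\ell+1}W_{\ell+1}\frac{q_\ell}{q_{\ell+1}}\Big]
\le16L\,\E\big[I_\ell\,2^\ell q_\ell\big].
\]
Summing over $\ell$ and using (\ref{eq:q}) gives $\E[\Gamma\Delta]\le LV+16L(C+V/8)=L(3V+16C)$.

Now stop $\sigma'$ just before its descent would exceed $12L$. This makes it canonical and does not increase its cost. The value lost is at most
\[
\E\big[\Gamma\,\one[\Delta>12L]\big]\ \le\ \frac{\E[\Gamma\Delta]}{12L}\ \le\ \frac V4+\frac{4C}3 .
\]
Hence $V(\sigma')-C(\sigma')\ge V/2-10C/3$.
\end{proof}

\subsection{The Final Algorithm}
\label{sec:final}
The class of canonical strategies depends on the prices, so we do not write down a single linear program. We use the following standard consequence of the multiplicative weights method~\cite{PST}. Suppose that for any probability vector $w$ on the $T$ steps, an oracle returns $x\in[0,M]^T$ with $\sum_tw_tx_t\le b$. Then after $O(1+(M/b)\log T)$ suitably chosen calls, every coordinate of the average answer is at most $2b$. The algorithm is given in Figure~\ref{fig:final}.

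\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{6.0in}\small
{\bf The Final Policy for Independent Delays}
\begin{enumerate}
\item Set $\phi=\sum_i\E[g_i(\theta_i,T)]$.
\item Run multiplicative weights with $M=nT$, $b=16K$, and the following oracle.\label{step:mw}
\begin{enumerate}
\item Given $w$, set $p_t=\frac{\phi}{64K}\big(w_t+\frac1T\big)$. For each arm, find the best canonical strategy $\sigma_i$ by Lemma~\ref{lem:dp}.
\item If $\sum_i\big(V(\sigma_i)-C(\sigma_i)\big)<\phi/4$, halve $\phi$ and restart Step~\ref{step:mw}.
\item Otherwise run each $\sigma_i$ with probability $\phi/\big(4\sum_{i'}V(\sigma_{i'})\big)$, and do nothing with the remaining probability. Return the total load of these randomized strategies.
\end{enumerate}
\item For each arm, take the uniform mixture of the strategies returned in the last run of Step~\ref{step:mw}. Convert it to a bulk policy by Lemma~\ref{lem:realize}, and then to a burst policy by Lemma~\ref{lem:burst}.
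\item Run {\sc SmallestFirst} with $c=1344$.
\end{enumerate}
\end{minipage}}
\caption{The polynomial time algorithm.\label{fig:final}}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Assume $\lp>0$. Playing arm $i$ at every step is feasible, so $\E[g_i(\theta_i,T)]\le\lp$. The initial value of $\phi$ therefore lies between $\lp$ and $n\cdot\lp$.

By Corollary~\ref{cor:burst} and Lemma~\ref{lem:relax}, there are strategies $\sigma_i^*$ with total load at most $2K$ at every step, and
\[
\sum_iV(\sigma_i^*)\ \ge\ \frac{\lp}{24}-nh_0\,\lp\ =\ \frac{\lp}{48}.
\]
The prices of the oracle lie in the range required in Section~\ref{sec:compress}, with $p_*=\phi/(64KT)$. They sum to $\phi/(32K)$, so $\sum_iC(\sigma_i^*)\le\phi/16$. If $\phi\le\lp/48$, then Lemma~\ref{lem:compress} gives
\[
\sum_i\big(V(\sigma_i)-C(\sigma_i)\big)\ \ge\ \frac\phi2-4\cdot\frac\phi{16}\ =\ \frac\phi4 ,
\]
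and there is no restart. Hence there are $O(\log2n)$ restarts, and in the end $\phi\ge\lp/96$.

In the last run, every answer of the oracle has total value exactly $\phi/4$ and total cost at most $\phi/4$. Since $p_t\ge\phi w_t/(64K)$, its load satisfies $\sum_tw_tx_t\le16K$. The mixtures therefore have total value $\phi/4\ge\lp/384$, and total load at most $32K$ at every step.

The two conversions yield burst policies with total value at least $\lp/1536$ and total load at most $2\cdot21\cdot32K=1344K$. By Theorem~\ref{thm:sched}, the expected reward is at least $\lp/2^{39}$.

There are polynomially many calls to the dynamic program. The only irrational numbers in it are Poisson probabilities. Computing them to a sufficiently small inverse polynomial relative error changes all values and loads by a negligible factor. The conversions and the scheduling are explicit simulations, so the policy also runs in polynomial time.
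\end{proof}

The same algorithm tolerates a bounded dependence of the delay on the outcome.

\begin{corollary}
Let $r$ be constant. Suppose that for each arm, the delay distribution functions of any two outcomes $o,o'$ satisfy $F_o(d)\le\kappa F_{o'}(d)$ for all $d$. Then there is a polynomial time $O(\kappa)$-approximation.
\end{corollary}
\begin{proof}
Let $F=\max_oF_o$, so that $F/\kappa\le F_o\le F$ for every $o$. A policy that sees an outcome can postpone its use by a quantile coupling. Hence independent delays with distribution $F$ can simulate the true delays, and the true delays can simulate independent delays with distribution $F/\kappa$. Run the algorithm for $F$. In Lemma~\ref{lem:realize}, use the delays $F/\kappa$ and multiply both Poisson means by $\kappa$. This multiplies $c$ by at most $\kappa$.
\end{proof}

\section{Delays that Depend on the Time of Play}
\label{sec:hard}

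All the arguments above move plays in time. We now show that the problem becomes hard when the feedback does not move with them. In the $d$-set packing problem we are given sets of size $d$, and we seek the largest pairwise disjoint subfamily. Hazan, Safra and Schwartz~\cite{HSS} proved that for every sufficiently large constant $d$, it is NP-hard to approximate this problem within a factor $\Omega(d/\ln d)$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that some randomized polynomial time policy is an $\alpha$-approximation. Take a $d$-set packing instance with $m\ge32\alpha$ sets, $u$ elements and optimum $\nu\ge1$. Put $q=m^2$ and $M=q^d/m$, and make $M$ disjoint copies of the instance.

Let $T_0=Mu$ and $T=2T_0$. The first $T_0$ steps correspond to the elements of the copies, and the arms correspond to the sets of the copies. If an arm is played at one of its own $d$ elements, the outcome is reported at step $T_0$. No other play is ever reported. Each arm is Bernoulli with mean $1$ or $1/q$, and the prior odds of mean $1$ are $q^{-d}$. For constant $d$ this instance has polynomial size.

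Call an arm \emph{tested} if it is played at all $d$ of its elements. Call it \emph{promising} if in addition all $d$ outcomes are successes. Since $K=1$, the tested arms of each copy form a packing. No feedback arrives before step $T_0$, so the set of tested arms is independent of the parameters and outcomes. A tested arm is promising with probability $2/(q^d+1)$, and a promising arm has posterior mean at least $\frac12$. Every other arm has posterior odds at most $1/q$, and hence posterior mean at most $2/q$.

One policy is to test an optimal packing in each copy, and then play a promising arm if there is one. This shows that
\[
OPT\ \ge\ \frac{T_0}2\big(1-e^{-\nu/m}\big)\ \ge\ \frac{T_0\,\nu}{4m}.
\]
On the other hand, a policy that tests $Y$ arms has expected reward at most
\[
2T_0\cdot\frac2q+T_0\cdot\frac{2\,\E[Y]}{q^d}\ =\ T_0\Big(\frac4{m^2}+\frac{2\,\E[Y]}{Mm}\Big).
\]
For an $\alpha$-approximation we conclude that $\E[Y]/M\ge\nu/(8\alpha)-2/m\ge\nu/(16\alpha)$. We always have $Y/M\le\nu$. So with probability at least $1/(32\alpha)$, the tested arms of some copy form a packing of size at least $\nu/(32\alpha)$.

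Running the policy $O(\alpha)$ times therefore gives a randomized $32\alpha$-approximation for $d$-set packing, for every constant $d$. For large $d$ this implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\section{Conclusions}

Under stationary feedback, long and random delays do not break weak coupling. One constraint per time step gives a relaxation that is tight up to a constant factor, and a simple priority rule rounds it. With a constant number of outcomes and independent delays, the resulting policy can be computed in polynomial time.

Two questions remain. The first is whether polynomial time is possible for all outcome-dependent delays. The conversion model is the natural test case, and for it we have only Theorem~\ref{thm:quasi}. The second is to find the true gap of the relaxation, which we expect to be far smaller than our bound. In particular, we do not know whether it tends to $1$ as $K$ grows, uniformly in $T$.

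\end{document}
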